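\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1).}}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\title{\LARGE\bf Budgeted Edge Modification for the Gramian Trace of
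  Nonnegative Networks: Sparsity and Quasi-Polynomial Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper studies how many edges, and how much computation, it takes
  to spend a weight budget nearly optimally when maximizing the trace of
  the controllability Gramian. We consider discrete-time linear networks
  with $n$ nodes, horizon $T$, and nonnegative adjacency and input
  matrices, where every entry of the adjacency matrix may be modified.
  We show that the trace reached by any modification is also reached,
  with $1+\epsilon$ times the budget, by modifying
  $O_\epsilon(\log T\log\log T)$ edges, whatever the size and the weights
  of the network. If the ratio of the largest edge weight to the budget
  is polynomial in $n$, then $O_\epsilon(\log n)$ edges suffice for every
  horizon, and $n^{O_\epsilon(\log n)}$ Gramian evaluations find them.
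  These bounds are nearly optimal in the worst case, even if the budget
  may be exceeded by any constant factor. Some networks need
  $\Omega(\log n)$ and $\Omega(\log T)$ edges and, under the Exponential
  Time Hypothesis, no algorithm runs in time $n^{(\log n)^{1-\eta}}$ with
  $\eta>0$. Under the same hypothesis, no polynomial-time edge centrality
  can always reduce the search to polylogarithmically many edges. With
  edge weights of both signs, $\Omega(T)$ edges can be necessary.
\end{abstract}

\section{Introduction}

When the actuators of a network are fixed, a designer can still make it
more responsive by strengthening connections or creating new ones. A
network of $n$ nodes offers $n^2$ places to put the available weight, and
the choices interact, because a signal can cross many modified edges
before the end of the time horizon. A common way around this difficulty is
to rank the edges by a centrality measure and optimize over the first few.
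This approach rests on two assumptions: that a few edges can do about as
well as the best modification, and that those edges can be recognized
quickly. We examine both for the Gramian trace of nonnegative networks.
The first is true once the budget is slightly relaxed. The second fails in
the worst case, under a standard complexity hypothesis.

\subsection*{Literature review}

The spectrum of the controllability Gramian provides the usual measures of
the energy needed to steer a network~\cite{PZB,SCL}. The Gramian is
additive over actuators, so choosing the best set of a given size for its
trace amounts to sorting~\cite{SCL}. Its dependence on the edge weights is
instead polynomial, of degree up to $2(T-1)$. Chanekar, Nozari, and
Cort\'es~\cite{CNC} use a Gramian-based edge centrality to guide budgeted
modifications of nonnegative networks. Chanekar and Cort\'es~\cite{CC},
whose work is our starting point, introduce the edge centrality matrix
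(ECM), which collects the first-order effects of all edges, and suggest
using it to shrink the search space. They bound the effect of one modified
edge, compare the ECM with exhaustive search numerically, and leave
multiple edges and synthesis with guarantees as future work. The ECM has
since been applied to power systems~\cite{power}, and a related
first-order analysis to edge flows~\cite{CPC}. Lindmark and
Altafini~\cite{LA} treat one edge of finite weight in a positive network,
obtaining the exact stability margin and a lower bound on the increase of
the trace. Becker et al.~\cite{BPPP} tune many weights through a sequence
of convex relaxations. We are not aware of an earlier subexponential
algorithm with a guarantee relative to the best multiple-edge
modification.

Our proofs use several known ideas. Replacing a probability vector by a
small sample is Maurey's method~\cite{Pisier}. Sparse approximations of
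this kind underlie algorithms for Nash equilibria~\cite{LMM} and for
polynomials of fixed degree on the simplex~\cite{dKLP}. Sampling alone
gives $O(T/\epsilon)$ edges in our problem, and hence an exponential
search at the horizon $T=n$. To go further, we draw on the exchange
argument of Eisenbrand and Shmonin for integer cones~\cite{ES}, the
partial coloring method of Beck and Spencer~\cite{Beck,Spencer}, and the
comparison between random and planted models, see e.g.~\cite{AC}. Our
hardness proof uses the birthday repetition of Aaronson, Impagliazzo, and
Moshkovitz~\cite{AIM}, in the form based on partitions of~\cite{BPR}, and
the PCP theorem of Moshkovitz and Raz~\cite{MR}.

\subsection*{Statement of contributions}

We maximize the Gramian trace of a nonnegative network subject to a bound
on the total weight of the modification. Any edge or self-loop may be
modified. Our first contribution is that, with a budget larger by a factor
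$1+\epsilon$, a sparse modification matches the global optimum. We give
two bounds on its number of edges. One is $O_\epsilon(\log n)$ for all
horizons, provided the ratio of edge weights to budget is polynomial
(Theorem~\ref{thm:size}). The other is $O_\epsilon(\log T\log\log T)$,
with no condition on the size, weights, or stability of the network
(Theorem~\ref{thm:horizon}). For polynomial horizons, they yield a
quasi-polynomial approximation scheme (Corollary~\ref{cor:scheme}).

Our second contribution consists of lower bounds that survive any constant
increase of the budget. The first sparsity bound has the optimal order in
$n$, and the second is optimal in $T$ up to the factor $\log\log T$
(Theorem~\ref{thm:lower}). Under the Exponential Time Hypothesis, the
approximation problem with $T=n$ has complexity
$n^{(\log n)^{1\pm o(1)}}$, and no efficient rule always selects a short
list of edges that supports a good solution (Theorem~\ref{thm:hard}).
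These lower bounds hold for acyclic networks with one input and budgets
too small to cause instability. Finally, we show that logarithmic sparsity
fails for signed networks, and for the log-det and trace-inverse metrics.

\subsection*{Notation}

For a matrix or vector $Y$, we write $\|Y\|$ for the Frobenius norm,
$\|Y\|_1$ and $\|Y\|_{\max}$ for the sum and the maximum of the absolute
values of its entries, and $\|Y\|_0$ for the number of nonzero entries.
These satisfy
\begin{align}\label{eq:norms}
  \|YUY'\|_1\le\|Y\|_1\|U\|_{\max}\|Y'\|_1 .
\end{align}
The symbols $\ge$ and $|\cdot|$ act entrywise, $\succeq$ is the
semidefinite order, $\langle U,Y\rangle=\tr(U^\top Y)$, $\rho$ is the
spectral radius, and $e_i$ is a canonical basis vector. We put
$(k)_d=k(k-1)\cdots(k-d+1)$. For a matrix $N$ of nonnegative integers,
$Y^N=\prod Y_{ji}^{N_{ji}}$ and $(Y)_N=\prod (Y_{ji})_{N_{ji}}$.
Logarithms are natural, $H$ is Shannon entropy, and $\KL$ is relative
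entropy.

\section{Problem Statement}\label{sec:problem}

Let $A\in\real^{n\times n}$ be a weighted adjacency matrix, whose entry
$(j,i)$ is the weight of the edge $i\to j$, and let
$B\in\real^{n\times m}$. The network is \emph{nonnegative} if $A\ge0$ and
$B\ge0$. A \emph{modification} is a matrix $\Delta\in\real^{n\times n}$.
It has weight $\|\Delta\|_1$ and uses $\|\Delta\|_0$ edges. The modified
dynamics and their Gramian over a horizon $T\ge3$ are
\begin{align*}
  x(t+1)=(A+\Delta)x(t)+Bu(t),\qquad
  \Wc_{A+\Delta}=\sum_{t=0}^{T-1}(A+\Delta)^tBB^\top
  \big((A+\Delta)^t\big)^\top .
\end{align*}
Given a budget $w>0$, the design problem is
\begin{align}\label{eq:problem}
  F(w)=\max_{\|\Delta\|_1\le w}f(\Delta),\qquad
  f(\Delta)=\tr(P\,\Wc_{A+\Delta}),
\end{align}
where $P\succeq0$ and $P\ge0$. The choice $P=I$ gives the trace, and a
diagonal $P$ restricts attention to target nodes. The ECM of~\cite{CC} for
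this metric is $\frac12\nabla f(0)$. In a nonnegative network,
$f(\Delta)\le f(|\Delta|)$, and $f$ is nondecreasing in each entry on the
set $\Delta\ge0$. We measure the edge weights against the budget by
\begin{align*}
  \kappa=1+\|A\|_{\max}/w .
\end{align*}

Our upper bounds provide modifications of weight at most $(1+\epsilon)w$
with $f(\Delta)\ge F(w)$. Our lower bounds apply to a much weaker
requirement. For $C\ge1$, we call $\Delta$ a \emph{$C$-approximation} if
\begin{align}\label{eq:approx}
  \|\Delta\|_1\le Cw\qquad\text{and}\qquad
  f(\Delta)-f(0)\ge\big(F(w)-f(0)\big)/C .
\end{align}

\begin{remark}\longthmtitle{Stability}\label{rem:stability}
  Stability is not a constraint in~\eqref{eq:problem}. It holds
  automatically below the smallest of the single-edge thresholds
  of~\cite{LA,CC}. Suppose that $\rho(|A|)<1$, and let
  $\Xc=(I-|A|)^{-1}$. If $\|\Delta\|_1\|\Xc\|_{\max}<1$, then
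  $\sum_t(|A|+|\Delta|)^t=\sum_d\Xc(|\Delta|\Xc)^d$ converges
  by~\eqref{eq:norms}, so $\rho(A+\Delta)<1$. \oprocend
\end{remark}

\section{Sparse Modifications of Nonnegative Networks}\label{sec:sparse}

Here we show how to replace an arbitrary modification by a sparse one. We
first reduce the problem to counting weighted walks, and use sampling for
the walks that cross few modified edges. We then give two treatments of
the remaining walks, which lead to the two sparsity bounds.

\subsection{Reduction to Weighted Walks}

Throughout this section, the network is nonnegative, $\epsilon\in(0,1]$,
and $\delta=\epsilon/5$, so that $\ee^{3\delta}\le1+\epsilon$. By
monotonicity, \eqref{eq:problem} has a maximizer $\Delta=w\mu$ with
$\mu\ge0$ and $\|\mu\|_1=1$. Define $\Ab=A/w$ and
\begin{align*}
  L(Y)=\sum_{t=0}^{T-1}\langle\Phi_t,(\Ab+Y)^t-\Ab^t\rangle,\qquad
  \Phi_t=2w^tP(A+\Delta)^tBB^\top\ge0 .
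\end{align*}
The map $G\mapsto\tr(PGG^\top)$ is convex. Summing its tangent
inequalities at the points $G=(A+\Delta)^tB$ gives
\begin{align}\label{eq:tangent}
  f(wY)\ge F(w)+L(Y)-L(\mu).
\end{align}
We call $Y\ge0$ a \emph{substitute} if $\|Y\|_1\le\ee^{3\delta}$ and
$L(Y)\ge L(\mu)$. By~\eqref{eq:tangent}, it is enough to find a sparse
substitute. We assume $L(\mu)>0$, since otherwise $Y=0$ is one.

Expand the powers in $L$, and separate in each product the part that runs
from the first factor $Y$ to the last. This gives
\begin{align}\label{eq:expansion}
  L(Y)=\sum_{1\le d\le\tau<T}\langle\Psi_\tau,K_{d,\tau}(Y)\rangle,\qquad
  K_{d,\tau}(Y)=\sum_{s_1+\dots+s_{d-1}=\tau-d}
  Y\Ab^{s_1}Y\cdots\Ab^{s_{d-1}}Y,
\end{align}
where
$\Psi_\tau=\sum_{a+b<T-\tau}(\Ab^a)^\top\Phi_{a+b+\tau}(\Ab^b)^\top\ge0$
and all exponents are nonnegative integers. Here $K_{1,1}(Y)=Y$, and
$K_{1,\tau}=0$ for $\tau>1$. We read these products as sums over walks in
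which each step is labeled \emph{old}, with weight taken from $\Ab$, or
\emph{new}, with weight taken from $Y$. The entry $(j,i)$ of $K_{d,\tau}$
sums the weights of the walks from $i$ to $j$ with $\tau$ steps, of which
$d$ are new, including the first and the last. We write $L_{>D}$ for the
part of~\eqref{eq:expansion} with $d>D$.

Let $\Pi_k$ be the matrix that counts the outcomes of $k$ independent
draws of an edge from $\mu$. If $N$ is a matrix of nonnegative integers
with $\|N\|_1=d$, then for every function $\varphi$,
\begin{align}\label{eq:palm}
  \Ex\big[(\Pi_{k+d})_N\,\varphi(\Pi_{k+d})\big]
  =(k+d)_d\,\mu^N\,\Ex\,\varphi(\Pi_k+N).
\end{align}
To see this, fix a list of $d$ edges with multiplicities $N$, and note
that $(\Pi_{k+d})_N$ counts the ordered $d$-tuples of distinct draws that
equal this list.

\begin{lemma}\longthmtitle{Walks with few new steps}\label{lem:low}
  Let $D\ge1$ be an integer. If $L_{>D}(\mu)\le\frac{\delta}{2}L(\mu)$,
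  there is a substitute with at most $\lceil D/\delta\rceil$ edges.
\end{lemma}
\begin{proof}
  Let $k=\lceil D/\delta\rceil$ and $Y=\ee^{3\delta}\Pi_k/k$. For
  $1\le\|N\|_1=d\le D$, identity~\eqref{eq:palm} with $\varphi=1$ gives
  \begin{align*}
    \Ex\,Y^N\ge\ee^{3\delta d}\frac{(k)_d}{k^d}\mu^N
    \ge\big(\ee^{3\delta}(1-\delta)\big)^d\mu^N\ge\ee^{\delta}\mu^N .
  \end{align*}
  The polynomial $L$ has nonnegative coefficients and no constant term.
  Hence $\Ex\,L(Y)\ge\ee^\delta(1-\delta/2)L(\mu)\ge L(\mu)$, and some
  outcome is a substitute.
\end{proof}

\subsection{A Bound Independent of the Horizon}

The first bound comes from a dichotomy. Either the walks with many new
steps are negligible, or three edges already form a substitute: one that
closes a feedback loop, one that enters it, and one that leaves it.

\begin{theorem}\longthmtitle{Sparsity in terms of network
    size}\label{thm:size}
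  Consider a nonnegative network, $T\ge3$, $w>0$, and $\epsilon\in(0,1]$.
  There is $\tD\ge0$ such that $\|\tD\|_1\le(1+\epsilon)w$,
  $f(\tD)\ge F(w)$, and
  \begin{align*}
    \|\tD\|_0\le c\,\epsilon^{-2}\log(2n\kappa/\epsilon),
  \end{align*}
  where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
  For $z>\rho(\Ab)$, let $R(z)=(zI-\Ab)^{-1}=\sum_s z^{-s-1}\Ab^s\ge0$.
  The continuous function $\|R(z)\|_{\max}$ tends to $0$ as $z\to\infty$.
  It tends to infinity as $z$ decreases to $\rho(\Ab)$, which is an
  eigenvalue of $\Ab$. We can thus fix $z,i,j$ with
  $\|R(z)\|_{\max}=R_{ij}(z)=\ee^{-\delta}$. The matrix
  $M=\Ab+\ee^\delta e_je_i^\top$ satisfies
  \begin{align*}
    \det(zI-M)=\det(zI-\Ab)\big(1-\ee^\delta R_{ij}(z)\big)=0 .
  \end{align*}
  Hence $\|M^s\|_1\ge z^s$ for all $s\ge0$. Bounding $\rho(M)$ by the
  largest row sum also gives $z\le2n\kappa$.

  Since $\sum_\tau z^{1-\tau}K_{d,\tau}(\mu)=\mu(R(z)\mu)^{d-1}$,
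  inequality~\eqref{eq:norms} yields
  $\|K_{d,\tau}(\mu)\|_1\le z^{\tau-1}\ee^{-\delta(d-1)}$. Summing over
  $d>D\ge1$, we get
  \begin{align}\label{eq:tail}
    L_{>D}(\mu)\le\frac{2z}{\delta}\,\ee^{-\delta D}V,\qquad
    V=\sum_{2\le\tau<T}\|\Psi_\tau\|_1z^{\tau-2}.
  \end{align}

  Next, let $E,E'$ be independent and uniform among the $n^2$ matrices
  $e_ae_b^\top$, and put $Y=\ee^\delta e_je_i^\top+\delta E+\delta E'$.
  Then $\|Y\|_1\le\ee^{3\delta}$. For $\tau\ge2$,
  \begin{align*}
    \sum_dK_{d,\tau}(Y)=Y(\Ab+Y)^{\tau-2}Y\ge\delta^2EM^{\tau-2}E' ,
  \end{align*}
  and every entry of $\Ex[EM^{\tau-2}E']$ equals
  $n^{-4}\|M^{\tau-2}\|_1$. Therefore $\Ex\,L(Y)\ge\delta^2n^{-4}V$. If
  this is at least $L(\mu)$, there is a substitute with at most three
  edges. Otherwise, \eqref{eq:tail} gives
  $L_{>D}(\mu)\le4n^5\kappa\,\delta^{-3}\ee^{-\delta D}L(\mu)$, and
  Lemma~\ref{lem:low} applies with
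  $D=\lceil\delta^{-1}\log(8n^5\kappa/\delta^4)\rceil$.
\end{proof}

\subsection{A Bound Independent of the Network}

We now remove the dependence on $n$ and $\kappa$. The plan is to cut a
long walk into pieces, discard most of them, and repeat the others. The
total duration must be preserved exactly, because $\Psi_\tau$ can change
abruptly with $\tau$. The entropy of the walk must also be nearly
preserved, because $L$ sums over very many walks. The next result achieves
both with $O(\log T)$ distinct pieces. We write $\gamma_{<a}$ for
$(\gamma_1,\dots,\gamma_{a-1})$.

\begin{lemma}\longthmtitle{Repeating few pieces}\label{lem:round}
  Let $Q=\lceil16\log T\rceil$ and $q\ge Q$. Let $\Gamma_1,\dots,\Gamma_q$
  be finite sets whose elements have a weight $\omega(\cdot)>0$ and an
  integer duration $s(\cdot)\ge1$. Suppose that $\sigma<T$ and
  \begin{align*}
    Z=\sum_{\substack{\gamma\in\Gamma_1\times\dots\times\Gamma_q\\
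        s(\gamma_1)+\dots+s(\gamma_q)=\sigma}}\ \prod_{a=1}^q
    \omega(\gamma_a)>0 .
  \end{align*}
  Then there are integers $r_1,\dots,r_q\ge0$ and a probability
  distribution $\nu$ on $\Gamma_1\times\dots\times\Gamma_q$ such that
  \begin{enumerate}
  \item $\sum_ar_a=q$, and $\sum_ar_as(\gamma_a)=\sigma$ on the support
    of $\nu$;
  \item $\|r\|_0\le2Q$ and $\|r\|_{\max}\le4q/Q$;
  \item $J(r,\nu):=\sum_ar_a\big(\Ex_\nu\log\omega(\gamma_a)
    +H_\nu(\gamma_a\mid\gamma_{<a})\big)\ge\log Z-16q$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $p(r)=\max\{\|r\|_0,Q\}$. Call $(r,\nu)$ admissible if it satisfies
  (i) and $\|r\|_{\max}\le4q/p(r)$. One admissible pair consists of
  $r=(1,\dots,1)$ and the distribution proportional to the terms of $Z$.
  By the chain rule, it has $J=\log Z$. The admissible pairs form a
  compact set, so we can choose one that maximizes
  \begin{align}\label{eq:potential}
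    J(r,\nu)+\frac{16Qq}{p(r)} .
  \end{align}
  The second term lies in $[0,16q]$, so this pair satisfies (iii). It
  remains to prove $\|r\|_0\le2Q$. Suppose that $p:=\|r\|_0>2Q$. We
  construct a random admissible pair for which the mean
  of~\eqref{eq:potential} is larger.

  \emph{Step 1 (exchange).} Let $\mathcal A=\{a:0<r_a\le2q/p\}$. Since
  $\sum_ar_a=q$, we have $|\mathcal A|\ge p/2>Q$. Draw $\gamma$ from $\nu$
  and, independently, $\xi$ uniformly from $\{0,1\}^{\mathcal A}$. Then
  draw $\xi'$ uniformly among the vectors on which the map
  \begin{align*}
    \zeta\mapsto\Big(\sum_{a\in\mathcal A}\zeta_ar_a,\
    \sum_{a\in\mathcal A}\zeta_ar_as(\gamma_a)\Big),\qquad
    \zeta\in\{0,1\}^{\mathcal A},
  \end{align*}
  takes the same value as on $\xi$. Given $\gamma$, the vectors $\xi$ and
  $\xi'$ are exchangeable. The map takes at most $T^2$ values, so
  \begin{align}\label{eq:fiber}
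    H(\xi'\mid\xi,\gamma)\ge|\mathcal A|\log2-2\log T .
  \end{align}
  Put $r'_a=r_a(1+\xi_a-\xi'_a)$ for $a\in\mathcal A$, and $r'_a=r_a$
  otherwise. Let $\nu'$ be the conditional distribution of $\gamma$ given
  $(\xi,\xi')$. The pair $(r',\nu')$ satisfies (i). It is admissible,
  because $\|r'\|_{\max}\le4q/p$ and $p(r')\le p$. Exchangeability gives
  $\Ex[r'\mid\gamma]=r$.

  \emph{Step 2 (the support shrinks).} By~\eqref{eq:fiber} and
  $|\mathcal A|>16\log T$, the set of coordinates where $\xi$ and $\xi'$
  differ has entropy at least $|\mathcal A|(\log2-\frac18)$. The binary
  entropy of $\frac14$ is smaller than $\log2-\frac18$. By subadditivity
  and concavity of entropy, this set has expected size at least
  $|\mathcal A|/4$. On average, half of its elements have $r'_a=0$. Hence
  $\Ex\|r'\|_0\le15p/16$. Since $p(r')\le(p+\|r'\|_0)/2$, we obtain
  $\Ex\,p(r')\le31p/32$. By Jensen's inequality, the second term
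  of~\eqref{eq:potential} increases on average by at least $16Qq/(31p)$.

  \emph{Step 3 (little entropy is lost).} On the support of $\nu$, let
  $y_a(\gamma)=\log\omega(\gamma_a)-\log\nu(\gamma_a\mid\gamma_{<a})$.
  Then
  \begin{align*}
    J(r',\nu')=\sum_ar'_a\big(\Ex_{\nu'}y_a-D_a\big),\qquad
    D_a=\Ex_{\nu'}\log
    \frac{\nu'(\gamma_a\mid\gamma_{<a})}{\nu(\gamma_a\mid\gamma_{<a})}\ge0,
  \end{align*}
  and $\sum_aD_a=\KL(\nu'\|\nu)$. The mean of $\sum_ar'_a\Ex_{\nu'}y_a$ is
  $\Ex\sum_ar'_ay_a(\gamma)=J(r,\nu)$, because $\Ex[r'\mid\gamma]=r$. The
  mean of $\KL(\nu'\|\nu)$ is the mutual information
  $H(\xi,\xi')-H(\xi,\xi'\mid\gamma)$, which is at most $2\log T$
  by~\eqref{eq:fiber}. Therefore
  \begin{align*}
    \Ex\,J(r',\nu')\ge J(r,\nu)-\frac{4q}{p}\,2\log T
    \ge J(r,\nu)-\frac{Qq}{2p}.
  \end{align*}
  As $16/31>1/2$, Steps 2 and 3 contradict maximality.
\end{proof}

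\begin{theorem}\longthmtitle{Sparsity in terms of the
    horizon}\label{thm:horizon}
  Consider a nonnegative network, $T\ge3$, $w>0$, and $\epsilon\in(0,1]$.
  There is $\tD\ge0$ such that $\|\tD\|_1\le(1+\epsilon)w$,
  $f(\tD)\ge F(w)$, and
  \begin{align*}
    \|\tD\|_0\le c\,\epsilon^{-2}\log T\cdot\log(2\epsilon^{-1}\log T),
  \end{align*}
  where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
  Set
  \begin{align*}
    Q=\lceil16\log T\rceil,\qquad
    \ell=\big\lceil\delta^{-1}\big(18+2\log(5Q/\delta)\big)\big\rceil,
    \qquad k=\lceil4Q\ell/\delta\rceil .
  \end{align*}
  We find a substitute with $O(k)$ edges. If Lemma~\ref{lem:low} applies
  with $D=Q\ell$, we are done. Otherwise, there are $Q\ell<d\le\tau<T$
  with
  $\langle\Psi_\tau,K_{d,\tau}(\mu)\rangle\ge\delta L(\mu)/(2T^2)$.

  \emph{Step 1 (cutting).} Write $d-1=d_1+\dots+d_q$, with
  $q=\lfloor(d-1)/\ell\rfloor\ge Q$ and $\ell\le d_a\le2\ell$. In each
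  walk counted by $K_{d,\tau}$, mark the new steps numbered
  $1,\,1+d_1,\,1+d_1+d_2,\dots,d$. These $q+1$ steps separate $q$ pieces.
  Since $\|\mu\|_1=1$, the weighted sum over the edges used in the marked
  steps is an average, and some choice of these edges attains at least the
  average. This choice fixes the initial node $u_a$ and the final node
  $v_a$ of each piece.

  Let $\Gamma_a$ be the set of labeled walks from $u_a$ to $v_a$ that have
  fewer than $T$ steps, exactly $d_a-1$ new steps, and positive weight at
  $Y=\mu$. The weight of $\eta\in\Gamma_a$ is a monomial
  $c_\eta Y^{N_\eta}$ of degree $d_a-1$. Put
  $\omega(\eta)=c_\eta\mu^{N_\eta}$, and let $s(\eta)$ be its number of
  steps plus one. With $\sigma=\tau-1$, $Z$ as in Lemma~\ref{lem:round},
  and $\psi=\|\Psi_\tau\|_{\max}$, our choice gives
  \begin{align}\label{eq:pinned}
    \psi Z\ge\langle\Psi_\tau,K_{d,\tau}(\mu)\rangle
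    \ge\frac{\delta}{2T^2}L(\mu).
  \end{align}

  \emph{Step 2 (sampling).} Take $(r,\nu)$ from Lemma~\ref{lem:round}. For
  $1\le h\le U:=\|r\|_{\max}$, define the layer $S_h=\{a:r_a\ge h\}$. Each
  index $a$ belongs to exactly $r_a$ layers, and $|S_1|\le2Q$. Draw
  $\gamma$ from $\nu$, independently of $\Pi_k$, and put
  \begin{align*}
    Y_1=\frac1k\Big(\Pi_k+\sum_{a\in S_1}N_{\gamma_a}\Big).
  \end{align*}
  Then $\|Y_1\|_1\le1+\delta$ and $\|Y_1\|_0\le k+4Q\ell$. Consider the
  homogeneous polynomials
  \begin{align*}
    Z_{h,t}(Y)=\sum_{(\eta_a)_{a\in S_h}}\ \prod_{a\in S_h}
    c_{\eta_a}Y^{N_{\eta_a}},
  \end{align*}
  where the sum is over the tuples with $\eta_a\in\Gamma_a$ and total
  duration $t$. Let $t_h=\sum_{a\in S_h}s(\gamma_a)$. By
  Lemma~\ref{lem:round}(i), $\sum_ht_h=\tau-1$, so $t_h<T$.

  Let $\nu_h$ be the distribution of $\gamma_{S_h}=(\gamma_a)_{a\in S_h}$.
  We have $Y_1\ge(\Pi_k+\sum_{a\in S_h}N_{\gamma_a})/k$. Applying
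  Lemma~\ref{lem:plant} to $Z_{h,t}$ for each $t<T$ therefore gives
  \begin{align*}
    \Ex\left[\frac{\prod_{a\in S_h}\omega(\gamma_a)}
      {\nu_h(\gamma_{S_h})\,Z_{h,t_h}(Y_1)}\right]\le T .
  \end{align*}
  By Jensen's inequality, and because
  $H(\gamma_{S_h})\ge\sum_{a\in S_h}H(\gamma_a\mid\gamma_{<a})$,
  \begin{align*}
    \Ex\log Z_{h,t_h}(Y_1)\ge\sum_{a\in S_h}
    \big(\Ex\log\omega(\gamma_a)+H(\gamma_a\mid\gamma_{<a})\big)-\log T .
  \end{align*}
  The right-hand sides add up to $J(r,\nu)-U\log T\ge\log Z-17q$. We may
  thus fix an outcome for which
  \begin{align}\label{eq:layers}
    \prod_{h=1}^UZ_{h,t_h}(Y_1)\ge\ee^{-17q}Z .
  \end{align}

  \emph{Step 3 (reconnecting).} List $S_1$ as $a_1,a_2,\dots$ in
  nonincreasing order of $r_a$, so that each layer is an initial segment
  of the list. Let $(j_*,i_*)$ be the position of a largest entry of
  $\Psi_\tau$. Introduce the connecting edges $i_*\to u_{a_1}$ and
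  $v_{a_{|S_U|}}\to j_*$, together with all the edges
  $v_{a_l}\to u_{a_{l+1}}$ and $v_{a_l}\to u_{a_1}$. There are at most
  $4Q+2\le5Q$ of them. Let $Y_2$ give each the weight $\delta/(5Q)$, and
  put $Y=\ee^\delta(Y_1+Y_2)$. Then
  $\|Y\|_1\le\ee^\delta(1+2\delta)\le\ee^{3\delta}$ and $\|Y\|_0=O(k)$.

  Choose one tuple from each sum $Z_{h,t_h}$. Traverse the layers in turn,
  and the pieces of each layer in the order of the list, using connecting
  edges as new steps before, between, and after the pieces. The result is
  a walk from $i_*$ to $j_*$ with $q$ pieces and $q+1$ connecting steps.
  It has $1+\sum_ht_h=\tau$ steps, of which $1+\sum_ar_ad_a\ge q\ell$ are
  new. The connecting steps occupy fixed positions in the sequence of new
  steps, so different choices give different labeled walks.
  By~\eqref{eq:layers} and the definition of $\ell$,
  \begin{align*}
    L(Y)\ge\psi\,\ee^{\delta q\ell}\Big(\frac{\delta}{5Q}\Big)^{q+1}
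    \ee^{-17q}Z
    \ge\ee^{q}\Big(\frac{5Q}{\delta}\Big)^{q-1}\psi Z
    \ge\frac{2T^2}{\delta}\,\psi Z .
  \end{align*}
  By~\eqref{eq:pinned}, $Y$ is a substitute.
\end{proof}

\subsection{Synthesis with a Global Guarantee}

\begin{corollary}\longthmtitle{Approximation scheme}\label{cor:scheme}
  Consider a nonnegative network, and let $k$ be the smaller of the bounds
  in Theorems~\ref{thm:size} and~\ref{thm:horizon} for the parameter
  $\epsilon/2$, rounded up. A deterministic algorithm that evaluates $f$
  at $(2n/\epsilon)^{O(k)}$ points returns $\tD\ge0$ with
  $\|\tD\|_0\le k$, $\|\tD\|_1\le(1+\epsilon)w$, and $f(\tD)\ge F(w)$. If
  $\rho(A)<1$ and $(1+\epsilon)w\|\Xc\|_{\max}<1$, the resulting network
  is stable.
\end{corollary}
\begin{proof}
  Round the entries of the sparse modification up to multiples of
  $\epsilon w/(2k)$. This adds at most $\epsilon w/2$ to its weight and
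  does not decrease $f$. There are at most
  $n^{2k}\binom{\lfloor4k/\epsilon\rfloor+k}{k}$ nonnegative matrices on
  this grid with at most $k$ edges and weight at most $(1+\epsilon)w$.
  Return the best one. Stability follows from Remark~\ref{rem:stability}.
\end{proof}

For fixed $\epsilon$, the number of evaluations is $n^{O(\log n)}$ if
$\kappa$ is polynomial in $n$. It is $n^{O(\log n\log\log n)}$ for
arbitrary nonnegative weights if $T$ is polynomial in $n$.

\section{Gramian Trace of Delay-Line Networks}\label{sec:lines}

For the lower bounds, we need networks in which the effect of every small
modification can be computed. From now on $P=I$. A \emph{delay-line
  network} with integer gain $g$ is built from two disjoint node sets
$\Jc$ and $\Ic$ by adding two kinds of components.
\begin{enumerate}
\item \emph{Lines.} Some pairs $(j,i)\in\Jc\times\Ic$ are assigned an
  integer delay $\lambda\ge3$. Each such pair is joined by one directed
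  path from $j$ to $i$, with $\lambda-1$ edges and its own interior nodes.
  The first and last edges have weight $g$, and the others have
  weight~$1$.
\item \emph{Probes.} Each input $a\in\{1,\dots,m\}$ has a probe
  $(o_a,v_a,\tau_a,\pi_a)$, with $o_a\in\Ic$, $v_a\in\Jc$, an integer
  $\tau_a\ge1$, and $|\pi_a|\le1$. The probe consists of $g^6$ new
  disjoint paths, each with $\tau_a+1$ edges of weight~$1$. An edge of
  weight $\pi_a/g$ goes from $v_a$ to the last node of each path. Column
  $a$ of $B$ equals $1$ at $o_a$, $1/g$ at the first node of each of these
  paths, and $0$ elsewhere.
\end{enumerate}
Let $T_0=\max_a\tau_a+2$. We require $g$ to be at least $m$, $T_0$, and
the number of nodes outside the probe paths. Then $g^6\le n\le2g^8$. The
network is acyclic, and it is nonnegative if all $\pi_a\ge0$. To each
probe we associate the polynomial
\begin{align}\label{eq:probe}
  p_a(Y)=\sum Y_{v_ai_l}Y_{j_li_{l-1}}\cdots Y_{j_2i_1}Y_{j_1o_a},
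\end{align}
where the sum is over all sequences of lines
$(j_1,i_1),\dots,(j_l,i_l)$ whose delays add up to $\tau_a-1$. For
$\tau_a=1$, this means $p_a(Y)=Y_{v_ao_a}$.

\begin{proposition}\longthmtitle{Trace of a modified delay-line
    network}\label{prop:lines}
  Let $T\ge T_0$, and let $Y\in\real^{n\times n}$ satisfy
  $\|Y\|_1\le1/2$. Then $A+g^{-2}Y$ is stable and
  \begin{align*}
    \Big|f(g^{-2}Y)-f(0)-2g^2\sum_{a=1}^m\pi_ap_a(Y)\Big|\le5mg .
  \end{align*}
\end{proposition}
\begin{proof}
  At most one directed path joins any ordered pair of nodes. Hence
  $\Xc_{ij}=g^2$ if $(j,i)$ is a line, and $\Xc_{ij}\le g$ otherwise.
  Stability follows from Remark~\ref{rem:stability}. Since $f$ is additive
  over inputs, it suffices to bound the error by $5g$ for one column $b$
  of $B$, with probe $(o,v,\tau,\pi)$ and polynomial $p$.

  Put $\Delta=g^{-2}Y$, $\bar x(t)=A^tb$, $x(t)=(A+\Delta)^tb$, and
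  $z(t)=\Delta x(t-1)$. Then
  $x(t)-\bar x(t)=\sum_{s=1}^tA^{t-s}z(s)$, and the change in the trace is
  \begin{align}\label{eq:split}
    \sum_{t<T}\|x(t)-\bar x(t)\|^2+2\sum_{1\le s<T}y(s)^\top z(s),\qquad
    y_j(s)=\sum_{t=s}^{T-1}\bar x(t)^\top A^{t-s}e_j .
  \end{align}
  The vector $\Xc b$ equals $1$ at $o$, $1/g$ on the paths of this probe,
  and $0$ elsewhere. Grouping walks by their number $d$ of new steps, we
  get
  \begin{align}\label{eq:mass}
    \sum_s\|z(s)\|_1\le\sum_{d\ge1}\|\Delta\|_1^d\,g^{2(d-1)}\le g^{-2}.
  \end{align}
  For every node $j$, we have
  $\sum_t\|A^te_j\|^2=\|\Xc e_j\|^2\le g\cdot g^4+mg^6g^{-2}\le2g^5$. By
  the triangle inequality, the first sum in~\eqref{eq:split} is at most
  $g^{-4}\cdot2g^5=2g$.

  For $1\le t\le\tau+1$, the vector $\bar x(t)$ equals $1/g$ at distance
  $t$ from the start of each path of the probe, and vanishes elsewhere. It
  is zero for later $t$. Thus $y_v(\tau)=\pi g^4$, and $|y_j(s)|\le1$ for
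  all other pairs $(j,s)$ with $s\ge1$. The second term
  of~\eqref{eq:split} is therefore within $2g^{-2}$ of
  $2\pi g^4z_v(\tau)$.

  Finally, $z_v(\tau)$ sums over walks of $\tau$ steps that start in the
  support of $b$ and end with a new step into $v$. Those that start at $o$
  and traverse a complete line between any two consecutive new steps
  contribute $g^{-2}p(Y)$. Every other walk loses at least a factor $g$ in
  the estimate~\eqref{eq:mass}, so these contribute at most $g^{-3}$ in
  absolute value. The total error is at most $2g+2g^{-2}+2g\le5g$.
\end{proof}

\section{Lower Bounds on Sparsity and Computation}\label{sec:lower}

Here we show that the results of Section~\ref{sec:sparse} leave little
room for improvement. The binary expansion of a prescribed arrival time
can force a walk to visit logarithmically many different lines. We use the
choice of these lines to encode a constraint satisfaction problem.

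\subsection{Number of Edges}

A \emph{game} of order $q$ consists of a finite alphabet $\Sigma$ and a
relation $R_{yz}\subseteq\Sigma\times\Sigma$ for each
$y,z\in\{1,\dots,q\}$. A \emph{strategy} is a pair of maps
$\alpha,\beta:\{1,\dots,q\}\to\Sigma$. Its \emph{value} is the fraction of
pairs $(y,z)$ with $(\alpha(y),\beta(z))\in R_{yz}$.

Given a game and an integer $C\ge1$, we define a delay-line network. The
set $\Jc$ consists of a node $v$ and nodes $j(y,\alpha)$, and $\Ic$
consists of a node $o$ and nodes $i(z,\beta)$, where $1\le y,z\le q$ and
$\alpha,\beta\in\Sigma$. Whenever $(\alpha,\beta)\in R_{yz}$, a line of
delay
\begin{align*}
  q4^q+2^{y-1}+2^{q+z-1}
\end{align*}
joins $j(y,\alpha)$ to $i(z,\beta)$. There is one probe, $(o,v,\tau,1)$,
with $\tau=(q^2+1)4^q$. Put $\chi=(12C)^{-(q+1)}$, let $g$ be the smallest
allowed gain with $g\ge10C/\chi$, and take $w=1/(2Cg^2)$. Then
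\begin{align}\label{eq:size}
  \kappa\le n,\qquad q+1\le\log n=O_C(q+\log|\Sigma|),
\end{align}
and all modifications of weight at most $Cw$ preserve stability. A set of
$q+1$ edges \emph{encodes} the strategy $(\alpha,\beta)$ if its heads are
$v$ and the nodes $j(y,\alpha(y))$, and its tails are $o$ and the nodes
$i(z,\beta(z))$.

\begin{lemma}\longthmtitle{Good modifications encode good
    strategies}\label{lem:game}
  Let $T\ge\tau+2$ and $\theta=(12C)^{-4}$.
  \begin{enumerate}
  \item If some strategy has value $1$, then $F(w)-f(0)\ge g^2\chi$.
  \item If $\|\Delta\|_1\le Cw$ and $f(\Delta)-f(0)\ge g^2\chi/C$, then
    $q+1$ of the edges of $\Delta$ encode a strategy of value greater
    than $\theta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Each delay lies strictly between $q4^q$ and $(q+1)4^q$, so a sequence of
  lines with total delay $\tau-1$ has exactly $q$ members. The $2q$ powers
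  of two that they contribute add up to $4^q-1$, which has $2q$ ones in
  binary. These powers are therefore distinct, and each $y$ and each $z$
  occurs exactly once. It follows that every monomial of the probe
  polynomial $p$ is a product over $q+1$ distinct edges that encode a
  strategy.

  For (i), take a strategy of value $1$. Let $Y$ have weight
  $1/(2C(q+1))$ on each of the edges $o\to j(1,\alpha(1))$,
  $i(q,\beta(q))\to v$, and $i(y,\beta(y))\to j(y+1,\alpha(y+1))$ for
  $y<q$. All lines between the chosen nodes are present, so the last $q-1$
  edges can be used in any order. Using
  $(q+1)!\ge((q+1)/\ee)^{q+1}$ and $q(q+1)\le2^{q+1}$, we obtain
  \begin{align*}
    p(Y)\ge\frac{(q-1)!}{(2C(q+1))^{q+1}}\ge\chi .
  \end{align*}
  Proposition~\ref{prop:lines} gives $F(w)-f(0)\ge2g^2\chi-5g\ge g^2\chi$.

  For (ii), let $Y=g^2\Delta$. Proposition~\ref{prop:lines} gives
  $p(Y)\ge\chi/(2C)-5/(2g)\ge\chi/(4C)$. Suppose that all strategies
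  encoded by edges of $Y$ have value at most $\theta$. For a given set of
  $q+1$ edges, a sequence in~\eqref{eq:probe} is determined by its set of
  lines. This set is a perfect matching in the bipartite graph of pairs
  $(y,z)$ that the strategy satisfies. The number of such matchings is at
  most the product of the degrees on one side, and hence at most
  $(\theta q)^q$. By the multinomial theorem,
  \begin{align*}
    |p(Y)|\le(\theta q)^q\,\frac{\|Y\|_1^{q+1}}{(q+1)!}
    \le(\ee\theta)^q\le(12C)^{-3q}\le\frac{\chi}{12C},
  \end{align*}
  which is a contradiction.
\end{proof}

\begin{theorem}\longthmtitle{Logarithmically many edges are
    necessary}\label{thm:lower}
  For every integer $C\ge1$, there are $c_C>0$ and a sequence of
  nonnegative acyclic single-input networks, with budgets satisfying
  $\kappa\le n$ and times $T_0\le n$ tending to infinity, such that the
  following holds. For every $T\ge T_0$, each $C$-approximation uses at
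  least $\max\{c_C\log n,\ \frac13\log T_0\}$ edges.
\end{theorem}
\begin{proof}
  Use the game of order $q$ with $|\Sigma|=1$ and all relations nonempty.
  By Lemma~\ref{lem:game}, each $C$-approximation has at least $q+1$
  edges. The result follows from~\eqref{eq:size} and
  $T_0=(q^2+1)4^q+2\le16^q$.
\end{proof}

\subsection{Complexity and the Limits of Edge Centrality}

We use the Exponential Time Hypothesis (ETH) in the following form, which
is equivalent to the usual one by~\cite{IPZ}: no deterministic algorithm
decides 3SAT formulas of size $N$ in time $2^{o(N)}$. Here the size is the
number of variables plus the number of clauses.

\begin{theorem}\longthmtitle{Quasi-polynomial time is
    necessary}\label{thm:hard}
  Assume ETH, and fix an integer $C\ge1$ and $\eta\in(0,1)$. Consider
  nonnegative acyclic single-input networks with rational data of size
  polynomial in $n$, with $T=n$ and $\kappa\le n$, in which all
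  modifications of weight at most $Cw$ preserve stability. No
  deterministic algorithm running in time $n^{O((\log n)^{1-\eta})}$ can
  perform either of the following tasks on all such instances:
  \begin{enumerate}
  \item return a $C$-approximation;
  \item return a list of at most $\exp((\log n)^{1-\eta})$ edges that
    contains all the edges of some $C$-approximation.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Given a formula of size $N$, apply Lemma~\ref{lem:birthday} with
  $\theta=(12C)^{-4}$ and build the network of the resulting game.
  By~\eqref{eq:size}, $\log n\le N^{1/2+o(1)}$. Hence
  $n^{O((\log n)^{1-\eta})}=2^{o(N)}$.

  In case (i), evaluate $f$ at the output. By Lemma~\ref{lem:game}, the
  increase over $f(0)$ is at least $g^2\chi/C$ if and only if the formula
  is satisfiable. In case (ii), the same lemma shows that the formula is
  satisfiable if and only if $q+1$ edges of the list encode a strategy of
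  value greater than $\theta$. Since $q+1\le\log n$, there are at most
  $n^{(\log n)^{1-\eta}}$ subsets to examine. Both cases contradict ETH.
\end{proof}

On these instances, Corollary~\ref{cor:scheme} finds a $2$-approximation
in time $n^{O(\log n)}$. Part (ii) applies to the top-ranked edges of the
ECM and of every other polynomial-time centrality, even if the weights on
the selected edges are then optimized exactly. It is a worst-case
statement, and does not conflict with the good performance of the ECM on
the random networks tested in~\cite{CC}.

\begin{remark}\longthmtitle{Approximating the trace itself}
  In the networks above, $F(w)-f(0)$ is a small fraction of $f(0)$. A
  variant shows that the bound of $q+1$ edges and the time lower bound
  also hold if the second condition in~\eqref{eq:approx} is replaced by
  $f(\Delta)\ge F(w)/C$. This variant has $T=\tau+2$ and no stability
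  guarantee. Give the probe $g^{10}$ paths and take $B=e_o$. In the proof
  of Proposition~\ref{prop:lines}, $x(t)$ is then, for $t\ge1$, the sum of
  a vector of norm $g^4|z_v(t-1)|$ (with $z(0)=0$) and a remainder.
  By~\eqref{eq:mass}, the squared norms of the remainders add up to at
  most $g$. Hence $\|x(\tau+1)\|$ is within $2g$ of $g^2|p(Y)|$, and
  $\sum_{t\le\tau}\|x(t)\|^2\le4g^4$. After multiplying $A$, $\Delta$, and
  $w$ by $2g$, we obtain
  \begin{align*}
    \Big|(2g)^{-\tau-1}\sqrt{f(\Delta)}-g^2|p(Y)|\Big|\le3g .
  \end{align*}
  If some strategy has value $1$, then $f(\Delta)\ge F(w)/C$ forces
  $(2g)^{-\tau-1}\sqrt{f(\Delta)}\ge(g^2\chi-3g)/C$. This threshold
  implies $|p(Y)|\ge\chi/(4C)$, and the arguments proceed as before.
  \oprocend
\end{remark}

\subsection{Signed Networks and Other Metrics}

We finish by showing that the hypotheses on signs and on the metric cannot
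simply be dropped from the sparsity theorems.

\begin{proposition}\longthmtitle{Signed networks need many
    edges}\label{prop:signed}
  For all integers $C,r\ge1$, there is an acyclic network with $B\ge0$,
  edge weights of both signs, and $n=O_C(r^{16})$, together with a budget
  satisfying $\kappa\le n$, such that for every $T\ge3r+3$ each
  $C$-approximation uses at least $r/(2C)$ edges.
\end{proposition}
\begin{proof}
  For $a=1,\dots,r$, take nodes $v_a\in\Jc$ and $o_a\in\Ic$, a line of
  delay $2r+a$ from $v_a$ to $o_a$, and the two probes
  $(o_a,v_a,1,1/(Cr))$ and $(o_a,v_a,2r+a+1,-1)$. Let $g=80C^3r^2$ and
  $w=1/(2Cg^2)$. With $y_a=Y_{v_ao_a}$, the two probe polynomials are
  $y_a$ and $y_a^2$. By Proposition~\ref{prop:lines}, the increase of the
  trace is within $10rg$ of
  \begin{align*}
    \sum_{a=1}^r2g^2\Big(\frac{y_a}{Cr}-y_a^2\Big).
  \end{align*}
  Each term has maximum $40Cg$, attained at $y_a=1/(2Cr)$, and the budget
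  $w$ allows all these maxima at once. Thus $F(w)-f(0)\ge30Crg$. A
  $C$-approximation with $k$ edges must satisfy $40Cgk+10rg\ge30rg$.
\end{proof}

For $\log\det\Wc$, $-\tr(\Wc^{-1})$, and $\lambda_{\min}(\Wc)$, the
obstruction is elementary. If $A=0$, $B=e_1$, and $T\ge n$, a directed
line of arbitrarily small weight makes the Gramian nonsingular. Any
modification with fewer than $n-1$ edges leaves it singular.

\section{Conclusions}

For the Gramian trace of a nonnegative network in which every edge can be
modified, a $(1+\epsilon)$-fold budget allows a very sparse modification
to match the global optimum. For fixed $\epsilon$, the worst-case number
of edges is $\Theta(\log n)$ when the ratio of weights to budget is
polynomial. For arbitrary nonnegative weights and network size, it lies
between $\Omega(\log T)$ and $O(\log T\log\log T)$. At the horizon $T=n$,
such a modification can be found in quasi-polynomial time and, under ETH,
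not substantially faster. We have not determined whether the factor
$\log\log T$ is needed, nor the optimal dependence on $\epsilon$. Our
upper bounds also leave open the problems with an arbitrary set of
permitted edges, or with stability imposed as a constraint at large
budgets.

\appendices
\section{Auxiliary Results}

\begin{lemma}\longthmtitle{Planting a monomial in a
    sample}\label{lem:plant}
  Let $Z(Y)=\sum_\eta c_\eta Y^{N_\eta}$ be a finite sum with $c_\eta>0$
  and $\|N_\eta\|_1=d$ for all $\eta$. Then, for every $k\ge1$,
  \begin{align*}
    \sum_\eta c_\eta\,\mu^{N_\eta}\,
    \Ex\left[\frac{1}{Z\big((\Pi_k+N_\eta)/k\big)}\right]\le1 .
  \end{align*}
\end{lemma}
\begin{proof}
  Let $\varphi=1/Z$ where $Z>0$, and $\varphi=0$ elsewhere. For every
  matrix $\Pi$ of nonnegative integers, $(\Pi)_N\le\Pi^N$, and so
  $\sum_\eta c_\eta(\Pi)_{N_\eta}\varphi(\Pi)\le1$. Taking the mean at
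  $\Pi=\Pi_{k+d}$ and using~\eqref{eq:palm}, we get
  \begin{align*}
    (k+d)_d\sum_\eta c_\eta\,\mu^{N_\eta}\,
    \Ex\,\varphi(\Pi_k+N_\eta)\le1 .
  \end{align*}
  The result follows because $Z(\Pi_k+N_\eta)>0$, $(k+d)_d\ge k^d$, and
  $Z$ is homogeneous of degree $d$.
\end{proof}

The next result is a form of birthday repetition~\cite{AIM,BPR}. We prove
it from the following theorem of Moshkovitz and Raz~\cite{MR}, see
also~\cite[Section~6.3]{AIM}. For each fixed $\theta_0>0$, there is a
polynomial-time map from 3SAT formulas of size $N$ to bipartite systems of
at most $N^{1+o(1)}$ two-variable constraints with these properties. The
alphabet size and the number of constraints on each variable are bounded
in terms of $\theta_0$. A satisfiable formula gives a satisfiable system.
An unsatisfiable formula gives a system in which no assignment satisfies
more than a fraction $\theta_0$ of the constraints.

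\begin{lemma}\longthmtitle{Hard games of small order}\label{lem:birthday}
  Fix $\theta>0$. From a 3SAT formula of size $N$, one can construct in
  time $\exp(N^{1/2+o(1)})$ a game with $q+\log|\Sigma|\le N^{1/2+o(1)}$
  and the following properties. If the formula is satisfiable, some
  strategy has value $1$. Otherwise, every strategy has value at most
  $\theta$.
\end{lemma}
\begin{proof}
  Apply the cited theorem with $\theta_0=\theta/4$, obtaining $M$
  constraints with at most $D_0$ on each variable. We may discard unused
  variables and, by taking disjoint copies, assume that $M$ exceeds any
  given constant. Let $q$ be the power of two with
  $q^2\le M/\log M<4q^2$.

  Identify the variables on each side with elements of a binary field of
  size between $M$ and $2M$. Assign the variable $\xi$ to one of $q$
  classes according to the first $\log_2q$ bits of $a\xi+b$, where
  $a\ne0$ and $b$ are uniform and are drawn independently for the two
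  sides. Every class has at most $2M/q$ variables. A variable lies in a
  given class with probability $1/q$, and two distinct variables on the
  same side both lie in it with probability at most $1/q^2$.

  Let $M_{yz}$ count the constraints between left class $y$ and right
  class $z$. Its mean is $M/q^2$. The indicators of two constraints with
  no common variable have nonpositive covariance, so its variance is at
  most $2D_0M/q^2$. By Chebyshev's inequality, $M_{yz}<M/(2q^2)$ has
  probability at most $8D_0/\log M\le\theta/2$. Among the at most $(2M)^4$
  choices of coefficients, we can thus find one for which this happens for
  at most a fraction $\theta/2$ of the pairs $(y,z)$.

  Let $\Sigma$ consist of the assignments to $\lfloor2M/q\rfloor$
  variables, read as assignments to a class by ignoring surplus
  coordinates. Let $R_{yz}$ consist of the pairs of assignments that
  satisfy all constraints between the classes $y$ and $z$. Then
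  $\log|\Sigma|=O(\sqrt{M\log M})$. A satisfying assignment gives a
  strategy of value $1$. A strategy of value greater than $\theta$
  satisfies more than $\frac{\theta}{2}q^2\cdot M/(2q^2)=\theta_0M$
  constraints, so it exists only if the formula is satisfiable.
\end{proof}

\end{document}
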